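# Online Non-Convex Optimization with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is needed for online learning with non-convex Lipschitz losses. For every compact metric space of actions, we give upper and lower bounds on the min-max regret of a learner that keeps $S$ bits between stages. The bounds cover exact and unbiased loss models, and both oblivious and adaptive adversaries. In finite dimension they agree up to factors $T^{o(1)}$ in memory and regret. With exact feedback on a convex body of dimension $n\ge2$, the regret is $\sqrt T+T(S\tau)^{-1/n}$, where $\tau=T$ for an oblivious adversary and $\tau=\min\{S,T\}$ for an adaptive one. The upper bound comes from a form of chaining that runs in small space, combined with a nested dual averaging scheme that splits a region whenever it is played. With bandit feedback and an adaptive adversary, we show that no method uses its memory substantially better than an explicit cover.

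## 1. Introduction

We study the following repeated decision problem:

1. At each stage $t=1,\dots,T$, a learner consults a memory of $S$ bits and draws an action $x_t$ from a compact set $\mathcal K$.
2. The learner suffers the loss $\ell_t(x_t)$, where $\ell_t$ is an unknown Lipschitz function. It then receives feedback about $\ell_t$ and rewrites its memory.

For convex losses on $\mathcal K\subseteq\mathbb R^n$, gradient descent stores one point and has regret $O(\sqrt T)$. Without convexity, essentially the same regret is attained by Hedge on a continuum [13] and by perturbed leader methods [22] (see also [1]). Héliou, Martin, Mertikopoulos and Rahier [10] extended the first approach to inexact loss models by means of dual averaging.

These methods carry the cumulative loss *function* from one stage to the next. At the relevant precision, this amounts to a score for each of the $T^{n/2}$ points of a cover of $\mathcal K$. The same issue arises with bandit feedback, where Krichene et al. [13] asked whether a cover can be dispensed with. The kernel method of [10] keeps a growing sum of kernels instead, while the methods of [12, 11] reach regret $T^{(n+1)/(n+2)}$ through an explicit discretization.

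**Our contributions and related work.** Our aim is to answer a quantitative version of this question that does not depend on how a policy is represented:

> *How much of a cover must a learner remember in order to guarantee a given regret?*

Our results are as follows.

1. We express the trade-off between memory and regret by one formula in the packing numbers of $\mathcal K$. It applies to every compact metric space, every noise level and both kinds of adversary (Theorems 1 and 2).
2. We attain this trade-off with a policy that needs no sampling or optimization oracle. It evaluates each loss model at no more than $S$ points.
3. With bandit feedback and an adaptive adversary, we show that regret $\varepsilon T$ requires a constant number of bits for each point of an $O(\varepsilon)$-cover (Theorem 3).

| Feedback | Oblivious adversary | Adaptive adversary |
|---|---|---|
| Exact | $\sqrt T+T(ST)^{-1/n}$ | $\sqrt T+T(ST)^{-1/n}+TS^{-2/n}$ |
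| Unbiased | $\sqrt T+T(ST)^{-1/(n+2)}$ | $\sqrt T+T(ST)^{-1/(n+2)}+TS^{-2/(n+2)}$ |
| Bandit | not treated here | $TS^{-1/n}$, for $S\le T^{n/(n+2)}$ |

**Table 1.** Min-max regret with $S$ bits on a convex body of dimension $n\ge2$, up to factors $T^{o(1)}$, for $S$ above a threshold of size $T^{o(1)}$.

The closest earlier work concerns $K$ unrelated experts. Srinivas et al. [21] proved the lower bound $\sqrt{KT/S}$; see also Shamir [20]. Following Peng and Zhang [19], Peng and Rubinstein [18] matched it up to logarithms against oblivious adversaries. Against adaptive adversaries, their upper bound has the additional term $T\sqrt K/S$, and their lower bound has order $TK/S^2$. They also asked for the trade-offs of structured sets of experts.

Running the algorithms of [18] on a grid gives the upper bounds in the second row of Table 1, even when the feedback is exact. That approach needs all $T^{n/2}$ bits to reach regret $\sqrt T$. The first row improves on it by polynomial factors. In the plane, for example, the regret attainable with $T^{o(1)}$ bits against an oblivious adversary falls from $T^{3/4}$ to $T^{1/2+o(1)}$. The improvement is an effect of chaining. Existing chaining algorithms [7, 9] keep statistics at the nodes of a hierarchy of covers, and we cannot afford to do so.

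For bandit feedback, small memory is known to suffice in stochastic Lipschitz problems [24, 14]. It also suffices for sublinear regret with finitely many arms and an oblivious adversary [5, 6]; see also [23, Appendix D]. The latter results carry over to $\mathcal K$ by discretization, and we do not revisit that case.

## 2. Setup and preliminaries

### 2.1. The model

Let $(\mathcal K,\operatorname{dist})$ be a compact metric space of diameter $1$, and let $T\ge2$.

**Assumption 1.** Every loss function $\ell_t\colon\mathcal K\to[0,1]$ is $1$-Lipschitz.

A *learner with $S$ bits* has a state $w_t\in\{0,1\}^S$. The initial state may be random. The action $x_t$ is drawn from a distribution determined by $(t,w_t)$. The next state is drawn from a distribution determined by $(t,w_t,x_t)$ and the feedback. These rules may depend on $\mathcal K$ and $T$, and computation within a stage is unrestricted.

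### 2.2. Feedback models

As in [10], the learner observes a *model* $\hat\ell_t=\ell_t+z_t$. We assume that $\|z_t\|_\infty\le\sigma$ for a known $\sigma\in[0,1]$, and that each $z_t(x)$ has mean zero given the past. The feedback is *exact* if $\sigma=0$. The second row of Table 1 has $\sigma=1$. Bandit feedback is considered in Section 5.

The adversary draws $(\ell_t,\hat\ell_t)$ using its own randomness. An *adaptive* adversary may consult $x_1,\dots,x_{t-1}$, but it sees neither $x_t$ nor the learner's memory. An *oblivious* adversary does not see the actions at all.

### 2.3. Measures of regret and complexity

The regret is
$$
\operatorname{Reg}(T)=\sum_{t=1}^T\ell_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).
$$
We write $\mathcal R(S,T)$ for the infimum, over learners with $S$ bits, of the worst-case value of $\mathbb E[\operatorname{Reg}(T)]$.

Let $N(\delta)$ be the largest size of a subset of $\mathcal K$ whose pairwise distances are at least $\delta$. For integers $M\ge2$ and $\tau\ge1$, put
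$$
\Psi(M,\tau)=\sup_{\delta>0:\ N(\delta)\ge M}\ \min\left\{\delta,\ (\delta+\sigma)\sqrt{\frac{N(\delta)}{M\tau}}\right\},\tag{1}
$$
with $\sup\varnothing=0$. The supremum runs over the scales whose covers are too large for a budget of $M$ points.

Throughout, $C$ denotes a universal constant that may change between statements, and
$$
L=\lceil\log_2(T\,N(1/T))\rceil,\qquad \Gamma=\exp\big(C\sqrt{L\log L}\big).
$$
If $N(\delta)$ is polynomial in $1/\delta$, then $\Gamma=T^{o(1)}$. We write $\langle f,p\rangle$ for the mean of $f$ under a mixed strategy $p$. Logarithms are natural unless a base is shown.

## 3. Chaining in small space and nested dual averaging

The policy plays on a finite net $\mathcal V\subseteq\mathcal K$. The net is fixed in advance, and the memory holds only the indices of the points currently in use.

Let $f_t$ be the restriction of $\hat\ell_t$ to $\mathcal V$, rounded down to multiples of $1/T$. Then $f_t$ is *admissible*, by which we mean that it takes values in $[-1,2]\cap T^{-1}\mathbb Z$ and satisfies
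$$
|f_t(x)-f_t(x')|\le\operatorname{dist}(x,x')+2\sigma+1/T.
$$

### 3.1. Merging learners that cannot all be stored

**Definition 1.** A *subroutine* on $A\subseteq\mathcal V$ is a randomized procedure which, at each stage, outputs a mixed strategy $p_t$ on $A$ and then reads $f_t$. It has *complexity* $D$ and *risk* $\xi$ if, for every fixed admissible sequence and every $u\in A$, with probability at least $1-\xi$,
$$
\sum_{s=1}^t\big[\langle f_s,p_s\rangle-f_s(u)\big]\le\sqrt{Dt}\qquad\text{for all }t\le T.\tag{2}
$$

Our main tool says that complexities nearly add under unions, even if only a few subroutines can run at once. Set $m=\lceil\log_2T\rceil$ and fix $\Lambda\ge1$.

**Proposition 1.** *Let $A_1,\dots,A_K$ partition $A$, and suppose that admissible functions have oscillation at most $\rho$ on $A$. Suppose that each $A_i$ has a subroutine of complexity $D_i\ge\rho^2$ and risk $\xi$. Then $A$ has a subroutine of complexity $Cm^6\Lambda^2\sum_iD_i$ and risk $Cm^4T(\xi+e^{-\Lambda})$. It runs at most $64m^4$ copies of the given subroutines at any time.*

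As in [19, 18], we sample contenders at random and later evict them. Unlike an expert, however, a subroutine starts from scratch each time it is sampled. It must be allowed some initial losses, and the right allowance depends on the unknown loss sequence.

The construction is a stack of identical *layers*. Each layer receives a baseline strategy $b_t$ and outputs a strategy $b_t'$. Normalize $\rho=1$, put $D=\sum_iD_i$, and fix a horizon $H$ with $D\le H\le T$. Let
$$
R=\sqrt{DH},\qquad r=\lceil\log_2(4m)\rceil,\qquad\gamma=2^{-r},\qquad\alpha_k=\frac{m+1-k}{m^2}.
$$
The *entry levels* are the integers $k\in[r,m]$ with $2^k\le16R/\gamma^2$.

A *trial of type $i$* is a fresh copy of the subroutine for $A_i$, together with an integer *level* and a real *capital*. A trial *arrives* at level $k$ when it is born at that level or promoted to it.

> **Algorithm 1: One layer.** At each stage $t=1,\dots,H$:
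>
> 1. *Birth.* Start at most one trial, with capital $0$. For each type $i$ and entry level $k$, that pair is chosen with probability $2^{-k}D_i/R$.
> 2. *Output.* Set $b_t'=b_t+\sum\alpha_k(p_t-b_t)$. The sum is over the live trials, and $k$ and $p_t$ are the level and strategy of each.
> 3. *Update.* Feed $f_t$ to each live trial and add $\langle f_t,b_t-p_t\rangle$ to its capital.
> 4. *Review.* A trial at level $k$ is deleted (*ruined*) if its capital is below $-\gamma2^k$. It is promoted to level $k+1$ if its capital is at least $2^{k+1}$.
>
> *Eviction.* After step 1 and after step 4, each trial that has just arrived at a level $k$ deletes all older trials of level at most $k$.

The birth probabilities sum to at most $D/R\le1$. Capitals never exceed $T$, so levels never exceed $m$. By the eviction rule, the levels of live trials increase strictly with age. Hence at most $m$ trials are alive. Since $\sum_{k=1}^m\alpha_k\le1$, the output is a mixed strategy.

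**Lemma 1.** *Fix an admissible sequence, a sequence of baselines on $A$, and $u\in A$. Let $X_t$ and $X_t'$ be the regrets of $b$ and $b'$ against $u$ after $t$ stages, as in (2). Put $G_0=2^{10}\Lambda R/\gamma^3$. With probability at least $1-H\xi-(H+m)e^{-\Lambda}$,*
$$
X_t'-2G_0\le\Big(1-\frac1{64m^2}\Big)(X_t-2G_0)\qquad\text{for all }t\le H.
$$

The stakes $\alpha_k$ decrease, so every promotion locks in part of a trial's gain; a similar device appears in [8]. If promotions are frequent, the layer therefore beats its baseline. If they are rare, evictions are rare too, and a trial whose set contains $u$ survives long enough to collect a large gain. Stacking layers, as in online boosting [4], then gives Proposition 1.

### 3.2. Dividing the action space

Apply Proposition 1 recursively along a hierarchy of nets. At scale $\delta$ there are at most $N(\delta)$ sets to merge, and each contributes about $(\delta+\sigma)^2$ to the complexity. Sharing the total among $M$ pieces leads to the quantity in (1).

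**Proposition 2.** *Let $M\ge2$, $1\le\tau\le T$ and $\varepsilon=\Psi(M,\tau)+1/T$. There is a linearly ordered $\varepsilon$-net $\mathcal V$ with $|\mathcal V|\le N(1/T)$, partitioned into at most $2M$ intervals, called pieces, such that the following hold with $\rho=\Gamma\varepsilon\sqrt\tau$.*

1. *Admissible functions have oscillation at most $\rho$ on each piece.*
2. *Every subinterval of a piece has a subroutine of complexity $\rho^2$ and risk $4^{-L}$. It stores at most $\Gamma$ bits and evaluates each $f_t$ at no more than $\Gamma$ points.*

### 3.3. Formal construction of the algorithm

Each piece $Q$ is divided into intervals called *parts*. Each part $A$ runs its own subroutine, with output $p_t^A$, and has a score $y_A$. A part $A\subseteq Q$ is selected with the nested logit probability [16, 15]
$$
P(A)=\frac{e^{-\eta y_A}\,W_Q^{\lambda-1}}{\sum_{Q'}W_{Q'}^{\lambda}},\qquad W_Q=\sum_{A'\subseteq Q}e^{-\eta y_{A'}}.\tag{3}
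$$
We take $\eta=1/(\rho\sqrt\tau)$ and $\lambda=\min\{1,1/(\eta\sqrt T)\}$, with $\rho$ as in Proposition 2.

> **Algorithm 2: Nested dual averaging with splitting.** Initially each piece is a single part, with score $0$ and a fresh subroutine. At each stage $t$:
>
> 1. Draw a part $A_t$ from (3) and play $x_t\sim p_t^{A_t}$.
> 2. For each part $A$, add $\langle f_t,p_t^A\rangle$ to $y_A$ and feed $f_t$ to its subroutine.
> 3. *(Adaptive variant only.)* If $|A_t|\ge2$, replace $A_t$ by its two halves. Give each a fresh subroutine and the score $y_{A_t}+(\log2)/\eta$.
> 4. If $\tau$ divides $t$, make each piece a single part again. Give it a fresh subroutine and the least score among its former parts.

The guarantee (2) holds only for fixed sequences, so step 3 discards a subroutine as soon as its output is exposed. This resembles sketch switching [3]. Because the part is also halved, the subroutine responsible for any given comparator is replaced at most $L$ times in a window of $\tau$ stages.

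An unexposed subroutine still influences the play through its score. The next lemma shows that this leak is harmless.

**Lemma 2.** *Run the variant of Algorithm 2 that corresponds to the adversary. With probability at least $1-1/T$, every subroutine that it starts has regret at most $\rho\sqrt\tau$, over its lifetime, against every point of its part.*

## 4. General regret bounds

Given an integer $M\ge2$, define the *effective horizon*
$$
\tau=\begin{cases}T&\text{against oblivious adversaries,}\\ \min\{M,T\}&\text{against adaptive adversaries.}\end{cases}
$$

### 4.1. Regret guarantees

**Theorem 1.** *Algorithm 2 uses at most $\Gamma M$ bits, evaluates each model at no more than $\Gamma M$ points, and guarantees*
$$
\mathbb E[\operatorname{Reg}(T)]\le\Gamma\big(\sqrt T+T\,\Psi(M,\tau)\big).
$$

### 4.2. Optimality

**Theorem 2.** *If $1\le S\le M/C$, then*
$$
\mathcal R(S,T)\ge C^{-1}\big(\sqrt T+T\,\Psi(M,\tau)\big).
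$$

The oblivious case embeds the hidden coordinate problem of [20, 21] at a single scale. In the adaptive case we follow the plan of [18]: the adversary hides many good actions and temporarily disables each one that is played. Their analysis uses a direct product theorem from communication complexity. Our adversary also switches off a random half of the good actions in each block of stages. This permits a direct information argument with the sharp dependence on the signal-to-noise ratio.

**Corollary 1.** *Let $\mathcal K$ be a fixed convex body in $\mathbb R^n$ with $n\ge2$, and let $S\ge2\Gamma$. Up to a factor $T^{o(1)}$,*
$$
\mathcal R(S,T)=\sqrt T+T\Big(\frac1{S\tau}\Big)^{1/n}+T\Big(\frac{\sigma^2}{S\tau}\Big)^{1/(n+2)},
$$
*where $\tau=T$ for oblivious adversaries and $\tau=\min\{S,T\}$ for adaptive ones. For $n=1$ and $\sigma=0$, the corresponding rates are $\sqrt T$ and $\sqrt T+TS^{-3/2}$.*

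For $n\ge2$, the memory needed to reach regret $T^{1/2+o(1)}$ is therefore, up to $T^{o(1)}$:

- $T^{n/2-1}$ with exact feedback and an oblivious adversary;
- $T^{\max\{n/2-1,\,n/4\}}$ with exact feedback and an adaptive adversary;
- $T^{n/2}$, the size of the full cover, with noise of constant size.

In particular, with exact feedback and an oblivious adversary, subpolynomial memory suffices exactly when $n\le2$. From dimension four onward, adaptivity does not raise the memory threshold.

*Remark.* For exact feedback and oblivious adversaries, the number of evaluations is also optimal up to $T^{o(1)}$. Consider a learner with unlimited memory and $q$ evaluations per stage. Let the loss be fixed, and constant except for a dip in one of $4(q+1)T$ disjoint balls, chosen at random. The learner never touches that ball with probability at least $3/4$, so its regret is $\Omega(T(qT)^{-1/n})$.

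We do not know whether $\Gamma$ can be replaced by a power of $L$.

## 5. Online non-convex learning with bandit feedback

Suppose now that the feedback is just the number $\ell_t(x_t)$. Let
$$
\operatorname{res}(M)=\sup\{\delta>0:N(\delta)\ge M\}
$$
be the resolution available with $M$ points.

**Theorem 3.** *With bandit feedback and adaptive adversaries:*

1. *If $1\le S\le M/C$, then $\mathcal R(S,T)\ge T\operatorname{res}(M)/20$.*
2. *If $M\ge2$ and $S\ge CM\log(MT)$, then $\mathcal R(S,T)\le T\operatorname{res}(M)+C\sqrt{MT\log M}$.*

The second assertion is the classical discretization bound [12], and the first shows that its use of memory is essentially optimal. On a convex body, $\operatorname{res}(M)\asymp M^{-1/n}$, which gives the last entry of Table 1. Every method with regret $O(T^{(n+1)/(n+2)})$ against adaptive adversaries thus needs $\Omega(T^{n/(n+2)})$ bits, whether it uses a partition, a kernel estimator or any other representation.

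## Appendix A. Analysis of the subroutines

### A.1. Proof of Lemma 1

Let $\Sigma_t$ be the sum of $2^k$ over all arrivals up to the end of stage $t$, where $k$ is the level of the arrival. Let $\Sigma^{\mathrm b}$ be the same sum over all births up to stage $H$.

**Step 1: arrivals produce gains.** Stop the process at the end of stage $t$. Consider a trial with birth level $k_0$, last level $k_1$ and last capital $c$. Let $c_k\ge2^k$ be its capital upon promotion to level $k$.

Capitals move by at most $1$ per stage, and $\gamma2^{k_1}\ge1$. Hence $c\ge-\gamma2^{k_1}-1\ge-2\gamma2^{k_1}$. By summation by parts, the trial's contribution to $X_t-X_t'$ is
$$
\sum_{k_0<k\le k_1}(\alpha_{k-1}-\alpha_k)c_k+\alpha_{k_1}c\ \ge\ \frac1{m^2}\sum_{k_0<k\le k_1}2^k-\frac{2^{k_1}}{2m^2}.
$$
Here we used $\alpha_{k_1}\le1/m$ and $\gamma\le1/(4m)$. Summing over trials gives
$$
X_t-X_t'\ge m^{-2}\big(\Sigma_t/2-\Sigma^{\mathrm b}\big).\tag{4}
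$$

The number of births at an entry level $k$ is binomial with mean $R2^{-k}$. By the exponential Markov inequality, it exceeds $2R2^{-k}+\Lambda$ with probability at most $e^{-\Lambda}$. So, except with probability $me^{-\Lambda}$,
$$
\Sigma^{\mathrm b}\le2mR+32\Lambda R/\gamma^2\le G_0/64.\tag{5}
$$

Let $i$ be the index with $u\in A_i$. Let $\mathcal E$ be the event that every trial of type $i$, if continued until stage $H$, satisfies (2) against $u$ with complexity $D_i$. Then $\mathbb P(\mathcal E)\ge1-H\xi$.

The numbers $X_t$ are deterministic. We claim that, for each $t$ with $G:=X_t\ge G_0$,
$$
\mathbb P\big(\mathcal E\cap\{\Sigma_t<G/32\}\big)\le e^{-\Lambda}.\tag{6}
$$
Given (6), a union bound shows that, with the probability stated in the lemma, (5) holds and $\Sigma_t\ge(X_t-G_0)/32$ for all $t$. Then (4) yields $X_t-X_t'\ge(X_t-2G_0)/(64m^2)$, as required. It remains to prove (6), so fix such a $t$.

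**Step 2: favorable starting times.** The path $X_0=0,X_1,\dots,X_t$ has increments in $[-1,1]$. Call the integers $a\in[0,G/2]$ *heights*. For a height $a$, let $s_a<t$ be the last index with $X_{s_a}\le a$.

For $j\ge0$, let $I_{a,j}$ be the interval of stages that begins at $s_a+1$ and ends at the first $s>s_a$ with $X_s\ge a+2^j$. If there is no such $s\le t$, it ends at $t$. These intervals are nonempty and increase with $j$. Moreover,
$$
s\in I_{a,j}\quad\Longrightarrow\quad X_s>a\ \text{ and }\ a-1<X_{s-1}<a+2^j.\tag{7}
$$
It follows that
$$
\#\{a:s\in I_{a,j}\}\le2^{j+1}\qquad\text{for all }s,j.\tag{8}
$$

Let $j(a)$ be the largest $j$ such that
$$
\sqrt{D_i|I_{a,j}|}\ge\gamma2^j/8.\tag{9}
$$
It exists because (9) holds for $j=0$ and the left side is at most $R$. Set $k(a)=j(a)+r+1$. Since $2^{k(a)}\le16R/\gamma^2\le G\le T$, this is an entry level.

A *candidate for $a$* is a trial of type $i$ born at level $k(a)$ during $I_{a,j(a)}$.

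**Step 3: a candidate succeeds unless it is evicted.** Work on $\mathcal E$, and consider a candidate for $a$ born at stage $s$. Let $k\ge k(a)$, and let $s'\in I_{a,k+2}$ with $s'\ge s$.

By (7), we have $X_{s-1}<a+2^{j(a)}\le a+\gamma2^k/2$. Since (9) fails for $j=k+2$, we also have $\sqrt{D_i(s'-s+1)}<\gamma2^k/2$. If the candidate takes part in stage $s'$, its capital after that stage is therefore at least
$$
X_{s'}-X_{s-1}-\sqrt{D_i(s'-s+1)}>X_{s'}-a-\gamma2^k.\tag{10}
$$

We deduce the following property.

$(\ast)$ *If the candidate enters a stage $s'\le t$ at level $k$, then $s'\in I_{a,k+2}$.*

Suppose not. Then the last stage $s''$ of $I_{a,k+2}$ satisfies $s\le s''<s'\le t$, so $X_{s''}\ge a+2^{k+2}$. By (10), the capital after stage $s''$ exceeds $2^{k+1}$. But after each review, a trial of level at most $k$ has capital below $2^{k+1}$. Since levels do not decrease, this is a contradiction.

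By $(\ast)$, (7) and (10), the candidate is not ruined up to stage $t$. If it is not evicted either, its level $k$ during stage $t$ satisfies $2^{k+2}>X_{t-1}-a\ge G/4$. In that case $\Sigma_t\ge2^k>G/16$.

Say that an arrival at level $k'$ during a stage $s'\le t$ *blocks* the height $a$ if $s'\in I_{a,k'+2}$. By $(\ast)$, a candidate for $a$ can be evicted only by an arrival of a younger trial that blocks $a$. By (8), at most $8\Sigma_t$ heights are blocked in total.

**Step 4: revealing the births backward in time.** Let $\zeta_s$ consist of the birth decision at stage $s$ and all the private randomness of the trial born then. These variables are independent. No trial is affected by an older one, so the arrivals of all trials born after $s$ are determined by $\zeta_{>s}$.

Let $\mathcal L_s$ be the set of levels $k(a)$, over all heights $a$ such that $s\in I_{a,j(a)}$ and no trial born after $s$ blocks $a$. This set is determined by $\zeta_{>s}$. Let $E_s$ be the event that a trial of type $i$ is born at stage $s$ with level in $\mathcal L_s$. Then
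$$
q_s:=\mathbb P(E_s\mid\zeta_{>s})=\sum_{k\in\mathcal L_s}2^{-k}D_i/R.
$$

Suppose that $\mathcal E$ holds and $\Sigma_t<G/32$. By Step 3, no $E_s$ occurs. Also, fewer than $G/4$ heights are blocked, so at least $G/4$ are unblocked. By (8), a pair $(s,k(a))$ is accounted for by at most $2^{j(a)+1}$ heights. Using (9), we obtain
$$
\sum_{s\le t}q_s\ge\sum_{a\text{ unblocked}}\frac{|I_{a,j(a)}|}{2^{j(a)+1}}\cdot\frac{2^{-k(a)}D_i}{R}\ge\frac G4\cdot\frac{\gamma^3}{256R}\ge\Lambda.
$$

On the other hand, integrating out $\zeta_1,\zeta_2,\dots$ in this order and using $(1-q)e^q\le1$ gives
$$
\mathbb E\prod_{s\le t}\big(\mathbf 1_{E_s^c}\,e^{q_s}\big)\le1.
$$
Markov's inequality now proves (6). ∎

### A.2. Proof of Proposition 1

By scaling, take $\rho=1$. First fix a horizon $H\le T$. If $H<D$, any fixed point of $A$ has regret at most $H\le\sqrt{DH}$.

Otherwise, stack $64m^3$ independent layers. The first baseline is a fixed point of $A$, and the output of each layer is the baseline of the next. Conditionally on the earlier layers, each baseline is a fixed sequence, so Lemma 1 applies. If its conclusion holds for every layer, the last output has regret at most
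$$
2G_0+e^{-m}T\le Cm^3\Lambda\sqrt{DH}
$$
at all stages $t\le H$.

Now restart this procedure with horizons $H=1,2,4,\dots$. Since $\sum_{2^j\le t}2^{j/2}\le4\sqrt t$, we obtain (2) with complexity $Cm^6\Lambda^2D$. There are at most $m+1$ runs, and each layer fails with probability at most $2T(\xi+e^{-\Lambda})$. This gives the stated risk. Each layer holds at most $m$ trials, which gives the bound on the number of copies. ∎

### A.3. Proof of Proposition 2

**The hierarchy.** Let $\beta=\exp(\sqrt{L\log L})\ge2$ and $\delta_j=\varepsilon\beta^j$. Let $J\ge0$ be the first index with $N(\delta_J)<M$. For $j<J$ we have $\delta_j\le1$, so $J\le1+\sqrt{L/\log L}$. Since $\delta_j>\Psi(M,\tau)$, definition (1) gives
$$
(\delta_j+\sigma)^2N(\delta_j)\le\varepsilon^2M\tau\qquad\text{for }j<J.\tag{11}
$$

For $j\le J$, choose a maximal $\delta_j$-separated set $V_j$, and put $\mathcal V=V_0$. If $J=0$, take the pieces to be singletons, and there is nothing more to prove.

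Otherwise, attach each point of $V_j$ to a nearest point of $V_{j+1}$, for $j<J$. This defines a forest whose nodes of *rank* $j$ are the points of $V_j$. Discard the nodes that have no descendant in $\mathcal V$.

The leaves below a node of rank $j\ge1$ form a set of diameter at most $4\delta_j$. On this set, admissible functions have oscillation at most
$$
\rho_j:=5\beta(\delta_{j-1}+\sigma).
$$
Put $\bar\rho=5\beta\varepsilon\sqrt\tau$. By (11) and $N(\delta_{j-1})\ge M$,
$$
\rho_j\le\bar\rho,\qquad\rho_j^2|V_{j-1}|\le\bar\rho^2M\qquad(1\le j\le J).\tag{12}
$$

**The pieces.** Give each node of rank $j<J$ the weight $\rho_{j+1}^2$. Order the leaves depth first, and charge the weight of each node to its first leaf. By (12), each leaf is charged at most $J\bar\rho^2$, and the total charge is at most $J\bar\rho^2M$.

Scan the leaves of each tree, closing a piece when its charge reaches $J\bar\rho^2$ or the tree ends. There are fewer than $M$ trees, so this produces at most $2M$ pieces. Each has charge at most $2J\bar\rho^2$. Each lies in one tree, so the oscillation on it is at most $\bar\rho$.

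A node with a descendant in a given piece either has its first leaf in the piece or is an ancestor of the piece's first leaf. The total weight of such nodes is therefore at most $3J\bar\rho^2$.

**The subroutines.** Fix a subinterval $A$ of a piece, and keep only the nodes with a descendant in $A$. At a leaf, use the subroutine that always outputs that leaf. At an internal node, merge the subroutines of its children by Proposition 1.

Let $\kappa=Cm^6\Lambda^2\ge1$ be the factor in that proposition. By induction, the subroutine at a node of rank $j$ has complexity $\kappa^j$ times the total weight strictly below the node. For the inductive step, take $D_i$ to be $\kappa^{j-1}$ times the total weight of the $i$-th child and its descendants. This is at least $\rho_j^2$, as Proposition 1 requires.

The subroutine for $A$ thus has complexity at most $3J\kappa^J\bar\rho^2$ and risk at most $(Cm^4T)^Je^{-\Lambda}$. Take $\Lambda$ to be a sufficiently large constant times $L^2$. Then the risk is at most $4^{-L}$. Both $\beta$ and $\kappa^J$ are $\exp(O(\sqrt{L\log L}))$, which gives the stated value of $\rho$.

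**Memory.** The recursion holds at most $2(64m^4)^J$ trials, and a comparable number of points at which $f_t$ is evaluated. Every probability that it outputs is a multiple of $m^{-128m^3J}$. Before normalization, all capitals and cumulative losses are therefore multiples of $T^{-1}m^{-128m^3J}$ of absolute value at most $3T$. They can be stored exactly in $L^{O(1)}$ bits, as can types, levels and birth times. The total is $L^{O(J)}\le\Gamma$. ∎

## Appendix B. Regret derivations

### B.1. Proof of Lemma 2

Fix all of the adversary's randomness. In the oblivious case, the sequence $(f_t)$ is then fixed, and a union bound over $u\in\mathcal V$ suffices. In the adaptive case, $f_t$ is a function of $x_1,\dots,x_{t-1}$.

We use one property of (3): *omitting a part cannot decrease the probability of any other part.* Indeed, the omission can only decrease each $W_Q$. Since $0<\lambda\le1$, the remaining numerators do not decrease and the denominator does not increase.

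Give an independent random seed to every potential copy of a subroutine, indexed by its starting stage and its interval. Fix $u\in\mathcal V$ and a stage $s$. Condition on a history after which a fresh copy starts at stage $s$ on a part $A\ni u$. Condition also on all seeds except the seed $\zeta$ of this copy. If $A=\{u\}$, the copy has zero regret. Otherwise, it lives until $A$ is drawn or the current window ends.

Call a sequence $h=(A_{s'},x_{s'})_{s\le s'<t}$ a *record* if $t$ lies in this window and no $A_{s'}$ equals $A$. A record determines $f_s,\dots,f_t$. It also determines all the other parts, with their scores and strategies, through stage $t$. None of these depends on $\zeta$.

Let $\mathbb Q$ be the law of a fictitious run of the rest of the window in which $A$ is omitted from (3). This law does not depend on $\zeta$. Comparing the two runs factor by factor gives
$$
\mathbb P(h\mid\zeta)\le\mathbb Q(h)\qquad\text{for every record }h.
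$$

Let $\mathcal B(\zeta)$ be the set of records for which the copy's guarantee (2) against $u$ fails for the first time at stage $t$. No member of $\mathcal B(\zeta)$ extends another. The copy fails during its lifetime only if the run follows one of them. Hence the probability of failure is at most
$$
\mathbb E_\zeta\sum_{h\in\mathcal B(\zeta)}\mathbb Q(h)=\mathbb E_\zeta\,\mathbb Q\big(\text{the copy with seed }\zeta\text{ fails on }f_s,f_{s+1},\dots\big)\le4^{-L}.
$$
The last inequality holds because, under $\mathbb Q$, the input sequence is independent of $\zeta$. If $A$ is the only part, no fictitious run is needed: the copy lives for one stage and sees the fixed function $f_s$.

A union bound over $(s,u)$ gives a total failure probability of at most $T|\mathcal V|4^{-L}\le1/T$. Lifetimes are at most $\tau$, so the lemma follows. ∎

### B.2. Proof of Theorem 1

**Resources.** There are at most $2M$ parts in the oblivious variant, and at most $2M+\tau\le3M$ in the adaptive one. A part is described by its endpoints. A score is a cumulative loss plus an integer multiple of $(\log2)/\eta$, so it can be stored exactly, as in Appendix A.3. The bounds on memory and evaluations follow from Proposition 2.

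**The energy.** Let $\eta_0=\lambda\eta=\min\{\eta,T^{-1/2}\}$, and define
$$
Y_Q=-\frac1\eta\log W_Q,\qquad\Phi=-\frac1{\eta_0}\log\sum_Qe^{-\eta_0Y_Q}.
$$
Initially $\Phi\ge-L/\eta_0$, and at all times $\Phi\le y_A$ for every part $A$. Step 3 of Algorithm 2 leaves every $W_Q$ unchanged, and step 4 can only decrease it. Neither step decreases $\Phi$.

Now consider step 2, and let $\pi_t=\sum_AP(A)p_t^A$ be the conditional law of $x_t$. Within a piece, the score increments lie in an interval of length $\rho$. By Hoeffding's lemma, $Y_Q$ increases by at least the mean score increment given $Q$, minus $\eta\rho^2/8$. The increments of the $Y_Q$ all lie in $[-1,2]$. A second application of Hoeffding's lemma shows that $\Phi$ increases by at least
$$
\langle f_t,\pi_t\rangle-\eta\rho^2/8-9\eta_0/8.
$$

**The comparator.** Work on the event of Lemma 2, and follow the score of the part containing $u\in\mathcal V$. In each window, this part is halved at most $L$ times and uses at most $L+1$ subroutines. Each halving adds at most $1/\eta=\rho\sqrt\tau$ to the score. Each subroutine has regret at most $\rho\sqrt\tau$. Step 4 does not increase the score. There are at most $2T/\tau$ windows, so the final score is at most
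$$
\sum_tf_t(u)+4(L+1)\rho T/\sqrt\tau.
$$

Combining these estimates, and using $1/\eta_0\le\sqrt T+\rho\sqrt\tau$, we get
$$
\sum_t\langle f_t,\pi_t\rangle-\min_{u\in\mathcal V}\sum_tf_t(u)\le CL\big(\sqrt T+\rho T/\sqrt\tau\big).\tag{13}
$$
Outside the event of Lemma 2, the left side is at most $3T$. So (13) also holds in expectation, with a larger $C$.

**From models to losses.** By unbiasedness and rounding,
$$
\mathbb E\sum_t\ell_t(x_t)\le\mathbb E\sum_t\langle f_t,\pi_t\rangle+1.
$$
Since $\mathcal V$ is an $\varepsilon$-net,
$$
\min_{u\in\mathcal V}\sum_tf_t(u)\le\min_{x\in\mathcal K}\sum_t\ell_t(x)+\varepsilon T+\max_{u\in\mathcal V}\sum_tz_t(u).
$$
By the Azuma–Hoeffding bound, the last term has mean at most $\sigma\sqrt{2T\log|\mathcal V|}$. Substituting $\rho=\Gamma\varepsilon\sqrt\tau$ and $\varepsilon=\Psi(M,\tau)+1/T$ completes the proof. ∎

### B.3. Proof of Corollary 1

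Here $N(\delta)\asymp\delta^{-n}$. Up to constants depending on $\mathcal K$, the quantity $\Psi(M,\tau)$ is the supremum over $\delta\le M^{-1/n}$ of
$$
\min\big\{\delta,\ \delta^{1-n/2}(M\tau)^{-1/2}\big\}+\min\big\{\delta,\ \sigma\delta^{-n/2}(M\tau)^{-1/2}\big\}.
$$
The first term has supremum $(M\tau)^{-1/n}$ if $n\ge2$, and $M^{-1}\tau^{-1/2}$ if $n=1$. The second has supremum $\min\{M^{-1/n},\delta_*\}$, where $\delta_*=(\sigma^2/(M\tau))^{1/(n+2)}$.

For $n\ge2$, we may replace this minimum by $\delta_*$. Indeed, if $\tau=M$, then $\delta_*\le M^{-1/n}$. If $\tau=T$ and $\delta_*>M^{-1/n}$, then $\delta_*^2=\sigma^2\delta_*^{-n}/(MT)\le1/T$, so $T\delta_*$ is absorbed by $\sqrt T$.

Now apply Theorem 1 with $M=\lfloor S/\Gamma\rfloor$ and Theorem 2 with $M=\lceil CS\rceil$. ∎

## Appendix C. Lower bounds

### C.1. Preliminary results

The following inequality is a version of the one used in [20].

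**Lemma 3.** *Let $\chi$ be uniform on $\{\pm1\}^q$. Let $w$ be a finite-valued variable obtained from $\chi$ through a Markov kernel, and let $P_0$ be its law. Let $P_j$ be the law of $w$ when coordinate $j$ is instead given mean $\Delta_j\in[0,\Delta]$, where $\Delta\le1/2$. Then*
$$
\sum_{j=1}^q\mathrm{KL}(P_0\|P_j)\le2\Delta^2I(\chi;w).
$$

*Proof.* Put $\bar\chi_j=\mathbb E[\chi_j\mid w]$. Then $dP_j/dP_0=1+\Delta_j\bar\chi_j$ and $\mathbb E\bar\chi_j=0$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we have $\mathrm{KL}(P_0\|P_j)\le\Delta^2\mathbb E\bar\chi_j^2$. By Pinsker's inequality, $\mathbb E\bar\chi_j^2\le2I(\chi_j;w)$. By independence, $\sum_jI(\chi_j;w)\le I(\chi;w)$. ∎

Fix $\delta$ with $K:=N(\delta)\ge M$, and choose $\delta$-separated points $v_1,\dots,v_K$. Let
$$
\phi_i(x)=\max\{0,\,1-2\operatorname{dist}(x,v_i)/\delta\}.
$$
The sets $\{\phi_i>0\}$ are disjoint, and we call them *cells*. If $|c_i|\le\delta/4$ for all $i$, then $\frac12-\sum_ic_i\phi_i$ satisfies Assumption 1. Put
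$$
h=\frac{\max\{\delta,\sigma\}}4,\qquad\Delta=\frac12\min\left\{\frac{\delta}{\max\{\delta,\sigma\}},\ \sqrt{\frac K{M\tau}}\right\}.
$$

At stage $t$, the adversary chooses means $\mu_{t,i}\in\{0,\Delta\}$. It draws independent signs $\chi_{t,i}$ with these means and presents the model
$$
\hat\ell_t=\tfrac12-h\sum_i\chi_{t,i}\phi_i.
$$
If $\sigma\le\delta$, the loss is $\ell_t=\hat\ell_t$. If $\sigma>\delta$, the loss is $\ell_t=\frac12-h\sum_i\mu_{t,i}\phi_i$. In both cases, Assumption 1 and the conditions on the noise hold.

Call cell $i$ *good* at stage $t$ if $\mu_{t,i}=\Delta$. The conditional mean loss equals $1/2$ outside the good cells. Inside a good cell it is at least $1/2-h\Delta$, with equality at the center. Moreover,
$$
h\Delta\ge\frac1{16}\min\left\{\delta,\ (\delta+\sigma)\sqrt{\frac K{M\tau}}\right\}.
$$
For the term $T\Psi(M,\tau)$ in Theorem 2, it therefore suffices to force expected regret $h\Delta T/4$.

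The term $\sqrt T$ is classical. Take two points at distance $1$, fair signs, and the losses $\frac12-\frac14(\chi_{t,1}\phi_1+\chi_{t,2}\phi_2)$. Every learner has expected loss $T/2$, while the better of the two points has expected loss $T/2-\Omega(\sqrt T)$.

### C.2. Proof of Theorem 2: oblivious adversaries

Here $\tau=T$. One cell, chosen uniformly, is good at all stages. Let $P_j$ be the law of the learner's states and actions when this cell is $j$. Let $P_0$ be their law when no cell is good.

Each state has entropy at most $S$. The chain rule and Lemma 3 give $\sum_j\mathrm{KL}(P_0\|P_j)\le2\Delta^2TS$. By Pinsker's inequality, at every stage,
$$
\frac1K\sum_jP_j(x_t\in\text{cell }j)\le\frac1K+\sqrt{\frac{\Delta^2TS}K}\le\frac1M+\sqrt{\frac S{4M}}\le\frac12.
$$
The expected regret is thus at least $h\Delta T/2$.

### C.3. Proof of Theorem 2: adaptive adversaries

If $T\le M$, the preceding argument applies. So assume $T>M$, in which case $\tau=M$.

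**The adversary.** Put $B=\lfloor M/256\rfloor$, $G=8B$ and $q=\lfloor K/G\rfloor\ge32$. Form $G$ disjoint groups of $q$ cells. In each group $g$, choose a cell $\theta_g$ uniformly and independently, once and for all.

Divide time into blocks of $B$ stages; the last block may be shorter. For each block, draw fresh fair bits $a_1,\dots,a_G$. The cell $\theta_g$ is good at a stage if $a_g=1$ and the learner has not visited it earlier in the block. No other cell is good.

At each stage, the expected number of good cells is at least $G/2-B=3G/8$. For a uniformly random $g$, the cell $\theta_g$ is therefore good during at least $3T/8$ stages in expectation.

Let $Z$ be the number of visits to good cells during a given block. We will show that
$$
\mathbb EZ\le B/16.\tag{14}
$$
There are at most $2T/B$ blocks, so the learner then makes at most $T/8$ such visits in expectation. This gives expected regret at least $h\Delta T/4$, as required.

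Let $w$ be the state at the start of the block. Put $Y_g=\theta_g$ if $a_g=1$, and $Y_g=0$ otherwise. Let $U_g=(w,Y_{-g})$. The bit $a_g$ is independent of $(\theta_g,U_g)$.

**Information carried into the block.** We claim that
$$
\sum_gI(\theta_g;U_g)\le2S.\tag{15}
$$
For a set $F$ of groups other than $g$, put $\iota_g(F)=I(\theta_g;w\mid\theta_F)$. By independence of the hidden cells, $\iota_g(F)=I(\theta_g;w,\theta_F)$, which is nondecreasing in $F$. Also, $I(\theta_g;U_g)$ is the mean of $\iota_g(F)$ over a uniformly random $F$.

Give the groups independent uniform labels $\nu_g\in[0,1]$. By monotonicity and the chain rule,
$$
\sum_g\mathbf 1\{\nu_g\ge\tfrac12\}\,\iota_g\big(\{g'\ne g:\nu_{g'}<\tfrac12\}\big)\le\sum_g\iota_g\big(\{g':\nu_{g'}<\nu_g\}\big)=I(\theta;w)\le S.
$$
Averaging over the labels proves (15).

**Information acquired during the block.** The law of the states and actions in the block is determined by $(w,Y)$. Write $P_{g,j}$ for this law, given $U_g$, when $Y_g=j$. Let $\mathcal H_t$ denote the states and actions of the block up to and including $(w_t,x_t)$. Let $\chi_t^g$ be the vector of signs in group $g$.

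Apply Lemma 3 to $\chi_t^g$ at each stage, treating the other groups as part of the kernel. With the chain rule, this gives
$$
\mathbb E\sum_{j\in g}\mathrm{KL}(P_{g,0}\|P_{g,j})\le2\Delta^2\sum_tI(\chi_t^g;w_{t+1}\mid\mathcal H_t,Y,a_g=0)\le4\Delta^2\sum_tI(\chi_t^g;w_{t+1}\mid\mathcal H_t,Y).
$$
The second inequality holds because $\{a_g=0\}$ is determined by $Y$ and has probability $1/2$.

Given $(\mathcal H_t,Y)$, the vectors $\chi_t^g$ are independent. Their conditional mutual informations with $w_{t+1}$ therefore sum to at most $S$. Hence
$$
\sum_g\mathbb E\sum_{j\in g}\mathrm{KL}(P_{g,0}\|P_{g,j})\le4\Delta^2BS.\tag{16}
$$

**Counting visits.** Each group contributes at most one visit to $Z$, so
$$
2\,\mathbb EZ=\sum_g\mathbb E\big[P_{g,\theta_g}(\theta_g\text{ is visited})\big].
$$
We bound the right side in three steps.

1. Replace the conditional law of $\theta_g$ given $U_g$ by the uniform law. By Pinsker's inequality, Cauchy–Schwarz and (15), this changes the sum by at most $\sqrt{GS}$.
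2. Replace each $P_{g,j}$ by $P_{g,0}$. By the same inequalities and (16), this changes the sum by at most $\sqrt{2G\Delta^2BS/q}$. This is at most $\sqrt{GS}$, because $\Delta^2\le K/(4M^2)$ and $q\ge K/(2G)$.
3. What remains is $q^{-1}\sum_g\mathbb E[n_g\mid a_g=0]$, where $n_g$ counts the cells of group $g$ visited in the block. This is at most $2q^{-1}\sum_g\mathbb En_g\le2B/q$.

Consequently $\mathbb EZ\le\sqrt{8BS}+B/32$. When $S\le M/C$ with $C$ large enough, this proves (14) and the theorem. ∎

## Appendix D. Derivations for the bandit framework

**Proof of Theorem 3, part 1.** Fix $\delta$ with $N(\delta)\ge M$, and take $M$ cells as in Appendix C.1. Draw $\theta\in\{0,1\}^M$ uniformly. Divide time into blocks of $B=\lfloor M/16\rfloor$ stages, and set
$$
\ell_t=\frac12-\frac\delta4\sum_i\theta_i\phi_i,
$$
where the sum is over the cells not visited earlier in the current block. We measure gains relative to the loss $1/2$, in units of $\delta/4$.

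For $M$ large enough, at least $M/4$ of the bits equal $1$ with probability at least $0.99$. On this event, at most a quarter of the corresponding cells are disabled at any stage. The best fixed action therefore has expected gain at least $0.74\,T$.

In a given block, let $Z$ be the sum of $\theta_i-1/2$ over the visited cells. The learner's gain is at most $Z$ plus half the length of the block.

Suppose first that the block is started from a fixed state, with $\theta$ uniform. The feedback depends only on the bits of visited cells, so each newly visited cell carries a fair bit. Hence $\mathbb EZ=0$ and $\mathbb Ee^{sZ}\le e^{s^2B/8}$ for all $s>0$. In particular, $\mathbb EZ=0$ in the first block.

In later blocks, the starting state depends on $\theta$. Each of its $2^S$ values has conditional probability at most $1$, so $\mathbb Ee^{sZ}\le2^Se^{s^2B/8}$. Jensen's inequality, optimized over $s$, gives $\mathbb EZ\le\sqrt{BS}$.

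There are at most $T/B$ later blocks. For $S\le M/C$, the learner's expected gain is thus at most $T/2+T\sqrt{S/B}\le0.54\,T$. The expected regret is at least $\delta T/20$. Taking the supremum over $\delta$ completes the proof. ∎

**Proof of Theorem 3, part 2.** A maximal $(\operatorname{res}(M)+1/T)$-separated set has fewer than $M$ points. Restricting play to it costs at most $T\operatorname{res}(M)+1$.

On this set run EXP3-IX. Against adaptive adversaries with at most $M$ arms, its expected regret is $O(\sqrt{MT\log M})$, by integrating the tail bound of [17, Theorem 1].

To obtain finite memory, round its loss estimates down to multiples of $1/T$ before adding them to the scores. The exponential weights inequality used in that analysis then holds for the unrounded estimates with an additive error of at most $1$, and the rest of the analysis is unchanged. The scores occupy $O(M\log(MT))$ bits. ∎
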